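\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\edim}{\mathrm{dim_E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pdet}{pdet}

\title{A Note on the Optimality of Information Gain\\
as an Efficient Estimate of Eluder Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Kakade, Lee and Lei showed that the critical information gain tracks the
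$\epsilon$-eluder dimension of a ball in a reproducing kernel Hilbert space. The
comparison loses a factor $\log(1/\epsilon)$ in value and a constant factor in
scale. We ask whether some other efficiently computable quantity does better,
and prove that none does unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For every
small fixed $\epsilon$, it is NP-hard under randomized reductions to decide
whether the linear class on a finite subset of the unit ball of $\R^d$ has
$\epsilon$-eluder dimension $\Omega(d\log(1/\epsilon))$, the largest possible
order, or eluder dimension $O(d)$ at every scale. The optimal loss is therefore
$\Theta(\log(1/\epsilon))$. If the scale may not be changed, the loss is
$\Omega(\log N)$ on $N$ actions, even for $\epsilon=1/2$. For the worst-case
elliptic potential with regularizer $\lambda$, the optimal approximation ratio
is $\Theta(\log(1/\lambda)/\log\log(1/\lambda))$, and information gain again
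attains it.
\end{abstract}

\section{Introduction}

The eluder dimension of Russo and Van Roy \cite{RV13} counts how many times in
succession a function class can surprise a learner, and it controls the regret
of optimistic algorithms. For bounded linear functions on the unit ball of
$\R^d$ it has order $d\log(1/\epsilon)$ \cite{RV13,LKFS22}. On a given action
set it can be smaller. Its definition is a maximum over ordered sequences and
does not suggest a way to compute it.

Information gain plays the same role for kernel bandits \cite{SKKS10}, and its
critical version does so for bilinear classes \cite{DKL21}. Its growth is now
known for the standard kernels \cite{VKP21,JAT26}, and it also enters general
regret lower bounds \cite{MS26}. It is easy to estimate: it is a monotone
submodular function of the chosen actions, so the greedy algorithm maximizes it
within a factor $1-1/e$ \cite{NWF78,SKKS10}.

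Huang, Kakade, Lee and Lei \cite{HKLL21} bounded each of these measures by the
other for a ball of a reproducing kernel Hilbert space (RKHS). One direction was
also found in \cite{JLM21}. The two bounds of \cite{HKLL21} fail to meet in two
ways. The lower bound on the eluder dimension loses a factor of order
$\log(1/\epsilon)$. The bounds also use different thresholds in the critical
information gain, a mismatch that can be traded for a change of scale from
$\epsilon$ to $\epsilon/2$ (Theorem~\ref{thm:upper}).

For information gain itself the logarithm is necessary. The action sets
$\{e_i\}_{i\le d}$ and $\{2^{-k}e_i\}_{i\le d,\,k\ge0}$ have the same maximum
information gain, while their eluder dimensions have orders $d$ and
$d\log(1/\epsilon)$. But these two sets are easy to tell apart. One could hope
that a log-determinant without repeated actions, a sum over scales, or a convex
relaxation would close the gap. This leads to the following question.
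\begin{center}
{\em Can any efficiently computable quantity follow the eluder dimension\\
of an RKHS ball more closely than information gain does?}
\end{center}

We know of no earlier hardness result for the eluder dimension of a linear or
kernel class. For a Boolean class given by its table, the corresponding problem
contains the NP-hard Grundy domination problem \cite{BGM14}, but such classes
have no linear structure. Subdeterminant maximization is NP-hard \cite{KLQ95}
and hard to approximate \cite{CM13}. These results concern the determinant
itself, whereas we need action sets of comparable information gain whose eluder
dimensions are far apart. The closest reduction is that of Hardt and Moitra
\cite{HM13}, who encode edges as vectors and show, under the small set expansion
hypothesis, that it is hard to find a subspace containing many of a given set of
points.

\paragraph{Contribution.}
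We show that the answer is no unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The
factor $\log(1/\epsilon)$ is optimal up to an absolute constant, even for the
linear kernel and even if an arbitrary change of scale is allowed. Some change
of scale is also necessary: without it, no approximation ratio depending only on
$\epsilon$ is possible. As applications, we determine the optimal approximation
ratio for the worst-case elliptic potential and extend the hardness to the
Gaussian kernel.

\section{Preliminaries}

\paragraph{Notation.} Our conventions are as follows.
\begin{itemize}
\item $\cH$: an RKHS with kernel $K$. We identify an action $x$ with
$K(\cdot,x)$. Subsets of $\R^d$ carry the linear kernel unless we say otherwise.
\item $\cX$: a set of $N$ actions with $\|x\|\le1$, given to an algorithm by
rational coordinates or by a rational Gram matrix.
\item $\cF$: the ball of radius $1/2$ in $\cH$, so that $\cF-\cF$ is the unit
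ball. A ball of radius $S$ on actions of norm at most $B$ reduces to this case
on replacing $\epsilon$ by $\epsilon/(2BS)$.
\item $\bar x=(1,x)\in\R^{d+1}$ for $x\in\R^d$, and $\|x\|_V^2=x^\top Vx$.
Logarithms are natural.
\end{itemize}

\paragraph{Eluder Dimension.}

\begin{definition}[Eluder Dimension]
A sequence $x_1,\dots,x_T$ in $\cX$ is an $\epsilon$-eluder sequence if for each
$t$ there is a witness $\theta_t\in\cH$ with
\begin{equation}\label{eq:eluder}
\|\theta_t\|\le1,\qquad \ip{\theta_t}{x_t}>\epsilon,\qquad
\sum_{s<t}\ip{\theta_t}{x_s}^2\le\epsilon^2 .
\end{equation}
The largest length of such a sequence is $\edim(\cX,\epsilon)$.
\end{definition}

This is the eluder dimension of $\cF$ in the sense of \cite{RV13,HKLL21}. Their
definition allows any scale $\epsilon'\ge\epsilon$, which makes no difference
because witnesses can be shrunk. For the same reason, the last condition in
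\eqref{eq:eluder} can be replaced by
$\sum_{s<t}\ip{\theta_t}{x_s}^2<\ip{\theta_t}{x_t}^2$. The terms of an eluder
sequence are distinct. To treat all scales at once, we also use a version with
no bound on the norm of the witnesses.

\begin{definition}[Chains]
A sequence $x_1,\dots,x_T$ in $\R^d$, with repetitions allowed, is a
$\tau$-chain if for each $t$ there is an affine function $h_t$ with $h_t(x_t)=1$
and $\sum_{s<t}h_t(x_s)^2\le\tau$. We write $E_\tau(\cX)$ for the supremum of
the lengths of $\tau$-chains in $\cX$.
\end{definition}

For $\cX\subset\R^d$ we have $\edim(\cX,\epsilon)\le E_1(\cX)$ for every
$\epsilon>0$. Rescaling $\cX$ does not change $E_\tau(\cX)$.

\paragraph{Information Gain.}

\begin{definition}[Maximum and Critical Information Gain]
For $\lambda,c>0$, let
\[
\gamma_T(\lambda)=\max_{x_1,\dots,x_T\in\cX}
\log\det\Big(I+\frac1\lambda\sum_{t=1}^Tx_tx_t^\top\Big),\qquad
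\tilde\gamma(\lambda,c)=\min\{T\ge1:\gamma_T(\lambda)\le cT\}.
\]
\end{definition}

The determinant is unchanged if $\sum_tx_tx_t^\top$ is replaced by the Gram
matrix of $x_1,\dots,x_T$. In our normalization, Theorem~3.1 of \cite{HKLL21}
states that
\begin{equation}\label{eq:hkll}
\edim(\cX,\epsilon)<\tilde\gamma\big(\epsilon^2,\log\tfrac32\big).
\end{equation}

\paragraph{Hardness.}
We call a promise problem \emph{hard} if a randomized polynomial-time reduction
maps satisfiable Boolean formulas to yes-instances always, and unsatisfiable
ones to no-instances with probability at least $9/10$. A hard problem has no
polynomial-time algorithm, even a randomized one, unless
$\mathsf{NP}\subseteq\mathsf{BPP}$. A quantity is \emph{hard to approximate
within $\rho$} if there is a hard problem whose two cases separate its values by
a factor greater than $\rho$.

We start from the main theorem of Dinur, Fischer, Kindler, Raz and Safra, with
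their parameter $\beta$ set to $1/2$. Their constraints are quadratic equations
over a finite field, but we do not use this.

\begin{theorem}[\cite{DFK11}]\label{thm:pcp}
There is an absolute constant $r$ for which the following problem is NP-hard.
The input is a system of $m$ constraints, each on $r$ variables, over an
alphabet of size $q=2^{\Theta(\sqrt{\log m})}$. The task is to distinguish
systems in which some assignment satisfies every constraint from systems in
which every assignment satisfies at most a fraction $2/q$ of them.
\end{theorem}

By adding dummy variables, we may assume that every constraint has exactly $r$
distinct variables.

\section{Main Results}

We first put the comparison of \cite{HKLL21} in algorithmic form. This part is a
routine combination of \eqref{eq:hkll} with the low-rank-plus-residual bound on
information gain \cite{VKP21,JAT26}. Starting from the empty set, repeatedly
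select an action at distance greater than $\epsilon/2$ from the span of those
already selected, until none is left. Let $\nu$ be the number selected. It can
be computed from the Gram matrix in polynomial time.

\begin{theorem}\label{thm:upper}
For $0<\epsilon<1$,
\[
\edim(\cX,\epsilon)\le\tilde\gamma\big(\epsilon^2,\log\tfrac32\big)-1
\le20\log(e/\epsilon)\,\nu\le20\log(e/\epsilon)\,\edim(\cX,\epsilon/2).
\]
\end{theorem}

In particular, an action set in $\R^d$ has $\epsilon$-eluder dimension at most
$20d\log(e/\epsilon)$. If it spans $\R^d$, its eluder dimension is at least $d$
at small scales. Our main theorem says that these two extremes cannot be told
apart efficiently.

\begin{theorem}\label{thm:gap}
There are absolute constants $C,\epsilon_0>0$ with the following property. Let
$\epsilon=\epsilon(d)$ be a rational number, computable in time polynomial in
$d$, such that $\epsilon\le\epsilon_0$ and
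$\log\log(1/\epsilon)\le(\log d)^{1/3}$ for large $d$. Given a set $\cX$ of at
most $d^2$ points in the unit ball of $\R^d$, it is hard to distinguish between
\begin{itemize}
\item[] {\rm Yes:} $\edim(\cX,\epsilon)\ge\frac12d\log(1/\epsilon)$;
\item[] {\rm No:} $E_1(\cX)\le Cd$, and hence $\edim(\cX,\epsilon')\le Cd$ for
every $\epsilon'>0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
Assume that $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $\epsilon$ be a fixed
rational number in $(0,\epsilon_0]$, or let $\epsilon=N^{-a}$ for a fixed $a>0$.
Then no randomized polynomial-time algorithm computes, for every $\cX$, a number
$Q$ with
\[
\edim(\cX,\epsilon)\le Q\le
\frac{\log(1/\epsilon)}{5C}\,\sup_{\epsilon'>0}\edim(\cX,\epsilon').
\]
\end{corollary}

Thus the factor in Theorem~\ref{thm:upper} is optimal up to a constant. The next
theorem shows that the change of scale cannot be removed either.

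\begin{theorem}\label{thm:exact}
There is an absolute constant $c>0$ such that, for every fixed rational
$\epsilon\in(0,1/2]$, the quantity $\edim(\cX,\epsilon)$ is hard to approximate
within $c\log N$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:gap} also limits formulas that are hard to evaluate but easy to
certify, such as a minimum over subspaces or covers with short descriptions.
Suppose that a polynomial-time verifier accepts only true statements of the form
$\edim(\cX,\epsilon)\le Q$, and that every $\cX$ has a polynomial-size
certificate for some $Q$ as in Corollary~\ref{cor:main}. Running the reduction
with public coins and asking for the certificate is then an Arthur--Merlin
protocol for unsatisfiability, so the polynomial hierarchy collapses
\cite{BHZ87}.
\end{remark}

We now derive the theorems from four lemmas, which are proved in the appendix.

\subsection{Proofs of the theorems}

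\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first inequality is \eqref{eq:hkll}. For the last, note that the selected
actions form an $(\epsilon/2)$-eluder sequence. The witness for each is its
normalized component orthogonal to its predecessors.

For the middle inequality, let $T=\tilde\gamma(\epsilon^2,\log\frac32)-1$ and
assume $T\ge1$. Project onto the span of the selected actions and onto its
orthogonal complement. This writes the Gram matrix of any $T$ actions as
$G_1+G_2$, with both terms positive semidefinite,
$\operatorname{rank}G_1\le\nu$, $\tr G_1\le T$ and $\tr G_2\le T\epsilon^2/4$.
By concavity of $\log\det$, their information gain is at most
$\log\det(I+G_1/\epsilon^2)+\tr G_2/\epsilon^2$. Since
$\gamma_T(\epsilon^2)>T\log\frac32>T/4$, we have $\nu\ge1$ and
\[
T\log\tfrac32<\nu\log\Big(1+\frac{T}{\nu\epsilon^2}\Big)+\frac T4 .
\]
Put $u=T/\nu$. Then $0.155u<\log(1+u)+2\log(1/\epsilon)$. As
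$\log(1+u)\le u/20+2.05$, this gives $u\le20\log(e/\epsilon)$.
\end{proof}

We need two facts about chains. The first lets us change the tolerance.

\begin{lemma}\label{lem:thin}
For $\tau\ge1$, we have $E_\tau(\cX)\le4\tau E_1(\cX)$.
\end{lemma}

The second says that short integer vectors do not produce a logarithm. Its proof
is the pseudodeterminant argument that Woodruff and Yasuda \cite{WY22} used for
online leverage scores.

\begin{lemma}\label{lem:integer}
A $1$-chain of vectors $z_t\in\mathbb Z^D$ with $\|z_t\|^2\le b$ has length at
most $4(b+1)(D+1)$.
\end{lemma}

\paragraph{The construction.}
The idea is to hide the long eluder sequence in $\{2^{-k}e_i\}$ by adding to
each term a random vector that encodes a way of satisfying one constraint. A
satisfying assignment lets us keep these random vectors in a subspace of
dimension $d/4$, and witnesses orthogonal to that subspace see the hidden
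sequence. If there is no good assignment, a sequence that visits many
constraints must use many independent random vectors. Its determinant is then
already so large that only $O(d)$ further terms are possible.

Take a system as in Theorem~\ref{thm:pcp}, with alphabet $[q]$. We assume
throughout that $m$ is large, since systems of bounded size can be solved
directly. Set
\[
d=4rm,\qquad R=2r+1,\qquad
L=\Big\lfloor\log_2\frac1{2R\epsilon}\Big\rfloor .
\]
Choose $\epsilon_0$ so small that $L\ge\log(1/\epsilon)\ge1$ whenever
$\epsilon\le\epsilon_0$. The hypothesis on $\epsilon$ gives $L=q^{o(1)}$.

\begin{enumerate}
\item Give each variable as many \emph{copies} as there are constraints
containing it. There are $rm=d/4$ copies in all. A \emph{label} is a pair
$(u,a)$, where $u$ is a copy and $a\in[q]$.

\item A \emph{test} consists of a uniformly random constraint together with an
independent, uniformly random copy of each of its variables. Draw an independent
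test for each $(i,k)\in[d]\times[L]$. Tests are counted by their indices $(i,k)$.

\item An \emph{answer} to a test with copies $u_1,\dots,u_r$ is a set of labels
$A=\{(u_1,a_1),\dots,(u_r,a_r)\}$ such that $(a_1,\dots,a_r)$ satisfies its
constraint. A \emph{triple} is a tuple $(i,k,A)$ in which $A$ is an answer to
test $(i,k)$.

\item Independently of the tests, draw independent vectors
$g_\ell\sim\mathcal N(0,I_d/d)$, one for each label $\ell$. Round them to
rational vectors with error at most $2^{-d^2}$, and replace any of norm greater
than $2$ by zero.\footnote{Such rounded samples can be produced in polynomial
time, with total failure probability $o(1)$, by applying the Box--Muller map to
polynomially many leading bits of uniform random variables. The yes case below
holds for arbitrary vectors $g_\ell$.}

\item For each triple put
\[
y_{i,k,A}=2^{-k}e_i+\sum_{\ell\in A}g_\ell ,
\]
and let $\cX$ be the set of all vectors $y_{i,k,A}/R$.
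\end{enumerate}

The set $\cX$ lies in the unit ball. There are at most $dLq^r\le d^2$ triples,
and the construction takes polynomial time. The next lemma shows that, when
there is no good assignment, few labels can answer only few of the $dL$ tests.
It combines the usual decoding of short lists \cite{LY94} with sparsification by
random sampling, as in \cite{Tre01,LST25}.

\begin{lemma}\label{lem:tests}
Suppose that every assignment satisfies at most a fraction $2/q$ of the
constraints. With probability $1-o(1)$, every set of at most $3rd$ labels
contains answers to at most $16r^2d$ tests.
\end{lemma}

In a sequence of triples, call a term \emph{fresh} if its answer contains a
label that occurs in no earlier answer. Many fresh terms force a large
determinant.

\begin{lemma}\label{lem:volume}
With probability $1-o(1)$, every sequence of $3d$ triples in which all terms are
fresh has $d+1$ terms whose vectors $y^{(0)},\dots,y^{(d)}$ satisfy
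$|\det(\bar y^{(0)},\dots,\bar y^{(d)})|\ge e^{-2d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{The yes case.} Fix a satisfying assignment, and call a label $(u,a)$ true
if $a$ is the value of the variable of which $u$ is a copy. There are $d/4$ true
labels, and every test has an answer made of true labels. Let $W_0$ be the span
of the vectors $g_\ell$ with $\ell$ true.

For $j=1,\dots,d/2$ we choose an index $i_j$ and put
$W_j=W_{j-1}+\R e_{i_j}$. Since $\dim W_{j-1}<3d/4$,
\[
\sum_{i=1}^d\dist(e_i,W_{j-1})^2=d-\dim W_{j-1}>d/4 .
\]
So we can choose $i_j$ with $a_j:=\dist(e_{i_j},W_{j-1})>1/2$. Let $\theta_j$ be
the unit vector orthogonal to $W_{j-1}$ with $\ip{\theta_j}{e_{i_j}}=a_j$.

Let $x_{j,k}\in\cX$ be the action given by the true answer to test $(i_j,k)$.
List these actions by increasing $j$ and, for each $j$, in the order
$k=L,L-1,\dots,1$. If $j'<j$, then $x_{j',k'}\in W_{j-1}$, so $\theta_j$ is
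orthogonal to it. Also $\ip{\theta_j}{x_{j,k}}=2^{-k}a_j/R$. Summing a geometric
series, we get
\begin{equation}\label{eq:third}
\ip{\theta_j}{x_{j,k}}>\frac{2^{-L}}{2R}\ge\epsilon,\qquad
\sum_{x\text{ before }x_{j,k}}\ip{\theta_j}{x}^2
\le\frac13\ip{\theta_j}{x_{j,k}}^2 .
\end{equation}
Hence $\edim(\cX,\epsilon)\ge dL/2\ge\frac12d\log(1/\epsilon)$.

\medskip
\emph{The no case.} Assume the conclusions of Lemmas~\ref{lem:tests}
and~\ref{lem:volume}. Take a $1$-chain in $\cX$ and multiply it by $R$. This
gives a $1$-chain $y_1,\dots,y_T$, where $y_t$ is the vector of some triple
$(i_t,k_t,A_t)$. Let $T_0$ be the position of the $(3d)$-th fresh term, or
$T_0=T$ if there is no such term.

We first bound $T_0$. Let $\Lambda=\bigcup_{t\le T_0}A_t$ and
$J=\{(i_t,k_t):t\le T_0\}$. Each label first occurs in a fresh term, so
$|\Lambda|\le3rd$. Lemma~\ref{lem:tests} then gives $|J|\le16r^2d$. For
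$t\le T_0$, let $z_t\in\{0,1\}^{J\sqcup\Lambda}$ be the indicator vector of
$\{(i_t,k_t)\}\sqcup A_t$, so that $\|z_t\|^2=r+1$. Consider the linear map that
sends the basis vector of $(i,k)\in J$ to $2^{-k}e_i$ and the basis vector of
$\ell\in\Lambda$ to $g_\ell$. It sends $z_t$ to $y_t$. Composing the affine
functions of the chain with this map shows that $z_1,\dots,z_{T_0}$ is a
$1$-chain. By Lemma~\ref{lem:integer},
\begin{equation}\label{eq:first}
T_0\le4(r+2)(16r^2d+3rd+1).
\end{equation}

Now suppose that $T>T_0$, and put $V_t=\sum_{s\le t}\bar y_s\bar y_s^\top$. The
first $3d$ fresh terms remain fresh when the other terms are deleted, so
Lemma~\ref{lem:volume} gives $\det V_{T_0}\ge e^{-4d}$. For $t>T_0$, write the
affine function for $y_t$ as $h_t(y)=\ip{v_t}{\bar y}$. By the Cauchy--Schwarz
inequality,
\[
1=\ip{v_t}{\bar y_t}\le\|v_t\|_{V_{t-1}}\|\bar y_t\|_{V_{t-1}^{-1}}
\le\|\bar y_t\|_{V_{t-1}^{-1}} .
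\]
Hence $\det V_t=(1+\|\bar y_t\|^2_{V_{t-1}^{-1}})\det V_{t-1}\ge2\det V_{t-1}$.
Applying the AM--GM inequality to the eigenvalues of $V_T$, we obtain
\[
2^{T-T_0}e^{-4d}\le\det V_T\le\Big(\frac{(1+R^2)T}{d+1}\Big)^{d+1}.
\]
With $u=T/(d+1)$, this and \eqref{eq:first} give $u\log2\le\log u+C'$, where
$C'$ depends only on $r$. Therefore $T\le Cd$ for an absolute constant $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For fixed $\epsilon$, we have $Q\ge\frac12d\log(1/\epsilon)$ in the yes case and
$Q\le\frac15d\log(1/\epsilon)$ in the no case. For $\epsilon=N^{-a}$, apply
Theorem~\ref{thm:gap} at scale $d^{-a}$. In the yes case $N\ge d$ for large $d$,
so $Q\ge\edim(\cX,d^{-a})\ge\frac a2d\log d$. In the no case $N\le d^2$ gives
$Q\le\frac{2a}5d\log d$.
\end{proof}

To prove Theorem~\ref{thm:exact}, we give each action a private coordinate that
is just too short to make it independent. A witness spends almost all of its
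norm on that coordinate, and the remainder probes the original action set at a
much finer scale.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\cX$ be given by the construction above at scale $\delta=1/d$. Put
$M=d^4/2$ and
\[
\cY=\big\{\big(x,(1-\delta^2/4)\,e_{x,j}\big):x\in\cX,\ j\in[M]\big\}
\subset\R^d\oplus\R^{\cX\times[M]} .
\]
The reduction outputs $\epsilon\cY$, which lies in the unit ball and has at most
$d^6$ points. Its $\epsilon$-eluder sequences correspond to the sequences in
$\cY$ that satisfy \eqref{eq:eluder} at scale $1$.

In the yes case, take a $\delta$-eluder sequence $x_1,\dots,x_T$ in $\cX$ with
$T\ge\frac12d\log d$. Shrink its witnesses so that
$\ip{\theta_t}{x_t}=\delta$. Replace each $x_t$ by the $M$ corresponding points
of $\cY$, and for the $j$-th of them use the witness
$(\delta\theta_t,\sqrt{1-\delta^2}\,e_{x_t,j})$. It has norm at most $1$, and
its value on that point is
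\[
\delta^2+\Big(1-\frac{\delta^2}4\Big)\sqrt{1-\delta^2}
\ge\delta^2+1-\frac{\delta^2}4-\frac{2\delta^2}3>1 .
\]
Its squared values on the earlier points sum to at most
$M\delta^4+(j-1)\delta^4\le1$. Hence
$\edim(\epsilon\cY,\epsilon)\ge MT\ge\frac14d^5\log d$.

In the no case, take a sequence in $\cY$ satisfying \eqref{eq:eluder} at scale
$1$, with first components $x_t$ and witnesses $(\theta_t,\psi_t)$. Since
$\|\psi_t\|\le1$, we have $\ip{\theta_t}{x_t}>\delta^2/4$. The terms are
distinct, so their private coordinates are distinct, and the triangle inequality
gives
\[
\Big(\sum_{s<t}\ip{\theta_t}{x_s}^2\Big)^{1/2}\le1+\|\psi_t\|\le2 .
\]
Thus $(x_t)$ is a $(64d^4)$-chain in $\cX$. By Lemma~\ref{lem:thin}, its length
is at most $256Cd^5$. The two cases differ by a factor $(\log d)/(1024C)$, and
$\log d\ge\frac16\log|\cY|$.
\end{proof}

\section{Case Study: Elliptic Potentials and the Gaussian Kernel}

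We apply the construction in two settings that arise in regret analysis. The
first has a different optimal ratio and needs no change of scale.

\paragraph{The elliptic potential.}
For a sequence of actions, let $V_t=\lambda I+\sum_{s\le t}x_sx_s^\top$ and
$w_t=\|x_t\|^2_{V_{t-1}^{-1}}$. Define
\[
P_T(\lambda)=\max_{x_1,\dots,x_T\in\cX}\ \sum_{t=1}^T\min\{1,w_t\}.
\]
This is the unweighted generalized eluder dimension of $\cF$ in the sense of
\cite{AJZ23}. The information gain of the sequence equals $\sum_t\log(1+w_t)$,
which gives the elliptic potential lemma \cite{APS11}:
\[
P_T(\lambda)\le\min\{T,2\gamma_T(\lambda)\}.
\]
We determine how much this inequality can lose, and show that every efficiently
computable bound can lose as much. The horizon $T$ is given in unary.

\begin{theorem}\label{thm:potential}
Let $0<\lambda<1/e$ and $\kappa=\log(1/\lambda)$.
\begin{enumerate}
\item[\rm(a)] For every $\cX$ and $T$, we have
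$\min\{T,2\gamma_T(\lambda)\}\le7(\kappa/\log\kappa)\,P_T(\lambda)$. Hence greedy
maximization of information gain approximates $P_T(\lambda)$ within
$O(\kappa/\log\kappa)$.
\item[\rm(b)] There is an absolute constant $c>0$ such that, if
$\lambda=\epsilon^2$ for a sufficiently small fixed rational $\epsilon$, then
$P_T(\lambda)$ is hard to approximate within $c\kappa/\log\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $P=P_T(\lambda)$ and take a sequence attaining $\gamma_T(\lambda)$.
Let $U=\{t:w_t>1\}$ and $\Sigma=\sum_{t\in U}x_tx_t^\top$. The rank and the
trace of $\Sigma$ are at most $|U|\le P$. The terms outside $U$ contribute at
most $P$ to $\sum_t\log(1+w_t)$, and deleting them can only increase the
remaining $w_t$. Therefore
$\gamma_T(\lambda)\le P+\log\det(I+\Sigma/\lambda)$.

Let $k$ be the number of eigenvalues of $\Sigma$ that are at least $\lambda$.
Such an eigenvalue $\sigma$ contributes at most $\kappa+\sigma$ to the
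log-determinant. Every other nonzero eigenvalue contributes at most $1$. Thus
\begin{equation}\label{eq:gammaP}
\gamma_T(\lambda)\le3P+k\kappa .
\end{equation}
If $k\ge1$, play the actions indexed by $U$ in turn, for
$n=\lfloor T/|U|\rfloor$ rounds. During round $j\ge2$ the current matrix $V$
satisfies $\lambda I+\Sigma\preceq V\preceq\lambda I+j\Sigma$. So no term of this
round exceeds $1$, and the round contributes at least
$\tr\big(\Sigma(\lambda I+j\Sigma)^{-1}\big)\ge k/(j+1)$ to the potential. It
follows that
\[
P\ge k\sum_{j=2}^n\frac1{j+1}\ge k\log\frac{n+2}3\ge k\log\frac T{3P}.
\]
In all cases, then, either $T\le3\sqrt\kappa\,P$ or $k\le2P/\log\kappa$. In the
second case \eqref{eq:gammaP} gives
$2\gamma_T(\lambda)\le(6+4\kappa/\log\kappa)P$. The claim follows because
$\kappa/\log\kappa\ge\max\{e,\sqrt\kappa\}$ for $\kappa>1$.

(b) Apply Theorem~\ref{thm:gap} and set $T=\lceil d\kappa/4\rceil$. In the yes
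case there is an $\epsilon$-eluder sequence of length $T$. Its witnesses satisfy
$\|\theta_t\|_{V_{t-1}}^2\le2\epsilon^2$, so $w_t>1/2$ by the Cauchy--Schwarz
inequality, as in \cite{HKLL21}. Hence $P_T(\lambda)\ge d\kappa/8$.

In the no case, take any sequence and any $u\in(0,1]$. The terms with $w_t\ge u$
form a $(1/u)$-chain, with $h_t(x)=\ip{V_{t-1}^{-1}x_t}{x}/w_t$. By
Lemma~\ref{lem:thin} there are at most $4Cd/u$ of them. Therefore
\[
P_T(\lambda)\le\int_0^1\min\{T,4Cd/u\}\,du=O(d\log\kappa).\qedhere
\]
\end{proof}

\paragraph{The Gaussian kernel.}
Near the origin, functions in the Gaussian RKHS are almost affine. Since chains
were defined with affine functions, Theorem~\ref{thm:gap} carries over at
polynomially small scales.

\begin{corollary}
Let $K(z,z')=\exp(-\|z-z'\|^2/2)$. Given a set $\cZ$ of at most $d^2$ rational
points in $\R^d$, it is hard to distinguish between
$\edim(\cZ,d^{-7})\ge\frac12d\log d$ and $\edim(\cZ,d^{-8})\le64Cd$, where both
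dimensions are taken with respect to $K$.
\end{corollary}

\begin{proof}
Let $\cZ=d^{-5}\cX$, where $\cX$ is given by the construction at scale $1/d$. A
feature map for $K$ is
$\Phi(z)=e^{-\|z\|^2/2}\big(1,z,z^{\otimes2}/\sqrt{2!},\dots\big)$.

In the yes case, use the sequence in \eqref{eq:third} with the witnesses
$(0,\theta_j,0,\dots)$. Each inner product in \eqref{eq:third} is multiplied by
$d^{-5}$ and by a factor in $[e^{-1/2},1]$. Since $e/3<1$ and
$e^{-1/2}d^{-6}>d^{-7}$, we get a $d^{-7}$-eluder sequence.

For the no case, put $s=\|z\|^2$. The inequality $e^{-s/2}\ge1-s/2$ gives
\[
\|\Phi(z)-(1,z,0,\dots)\|^2=2+s-2e^{-s/2}(1+s)\le s^2 .
\]
So every witness is within $d^{-10}$ of an affine function on $\cZ$. A
$d^{-8}$-eluder sequence has at most $d^2$ terms. When a witness is replaced by
its affine approximation, its value at the current term exceeds $d^{-8}/2$, and
its values at the earlier terms have Euclidean norm at most
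$d^{-8}+d^{-9}\le2d^{-8}$. The sequence is therefore a $16$-chain, and
Lemma~\ref{lem:thin} bounds its length by $64Cd$.
\end{proof}

\section{Conclusion}

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, both losses in the comparison between
eluder dimension and information gain are shared by every efficiently computable
estimate. When the scale may be halved, the optimal ratio is
$\Theta(\log(1/\epsilon))$. For the elliptic potential it is smaller by an
iterated logarithm. Information gain attains both. These are worst-case
statements about action sets in growing dimension, and they leave room for
sharper comparisons on structured sets. We do not know whether the reduction can
be made deterministic, or whether the factor $\log N$ in
Theorem~\ref{thm:exact} can be matched by an algorithm that keeps the scale
fixed.

\newpage
\appendix
\section{Deferred proofs of the lemmas}

\paragraph{Additional notation.}
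For a positive semidefinite matrix $\Sigma$, let $\Sigma^+$ be its pseudoinverse
and $\pdet\Sigma$ the product of its nonzero eigenvalues, with $\pdet0=1$.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Take a $\tau$-chain of length $T$ and keep each index independently with
probability $1/(2\tau)$. Call $t$ good if it is kept and the sum of $h_t(x_s)^2$
over the kept indices $s<t$ is at most $1$. This sum has mean at most $1/2$ and
is independent of whether $t$ is kept. By Markov's inequality, $t$ is good with
probability at least $1/(4\tau)$. The good indices form a $1$-chain, and for some
outcome there are at least $T/(4\tau)$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integer}]
Let the chain have length $T\ge1$. Put
$\Sigma_t=\sum_{s\le t}\bar z_s\bar z_s^\top$ and write
$h_t(z)=\ip{v_t}{\bar z}$. If $\bar z_t$ lies in the range of $\Sigma_{t-1}$,
then
\[
1=\ip{v_t}{\bar z_t}^2
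\le(v_t^\top\Sigma_{t-1}v_t)(\bar z_t^\top\Sigma_{t-1}^+\bar z_t)
\le\bar z_t^\top\Sigma_{t-1}^+\bar z_t .
\]
The matrix determinant lemma, applied on this range, gives
$\pdet\Sigma_t\ge2\pdet\Sigma_{t-1}$.

Otherwise the rank increases. Let $a>0$ be the distance from $\bar z_t$ to the
range of $\Sigma_{t-1}$. Let $\xi$ be the projection of $\bar z_t$ onto that
range, and let $G$ be the restriction of $\Sigma_{t-1}$ to it. Then
\[
\pdet\Sigma_t=
\det\begin{pmatrix}G+\xi\xi^\top&a\xi\\ a\xi^\top&a^2\end{pmatrix}
=a^2\pdet\Sigma_{t-1}.
\]
The product of these factors $a^2$ is the Gram determinant of the vectors
$\bar z_t$ that increase the rank. They are linearly independent integer
vectors, so the product is at least $1$.

Let $k\le D+1$ be the rank of $\Sigma_T$. Since $\tr\Sigma_T\le(b+1)T$,
\[
2^{T-k}\le\pdet\Sigma_T\le\big((b+1)T/k\big)^k .
\]
With $u=T/k$, we get $u^2/4\le2^{u-1}\le(b+1)u$. Hence $u\le4(b+1)$.
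\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
There are $dq/4$ labels, which is more than $3rd$ for large $m$. So it suffices
to consider sets of exactly $3rd$ labels. Fix such a set $\Lambda$, and let $p$
be the probability that it contains an answer to a random test.

Put $h=q^{1/(2r)}$. Call a copy $u$ heavy if $\Lambda$ contains more than $h$
labels of the form $(u,a)$. There are at most $3rd/h$ heavy copies. If a variable
lies in $n$ constraints, each of its copies occurs in a random test with
probability $(n/m)(1/n)=1/m$. So a random test contains a heavy copy with
probability at most $3rd/(hm)=12r^2/h$.

Let $p'$ be the probability that a random test has no heavy copy and has an
answer in $\Lambda$. Form a random assignment as follows. Independently for each
variable, choose a uniformly random copy $u$, and then a uniformly random value
from $\{a:(u,a)\in\Lambda\}$, or an arbitrary value if this set is empty. A
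uniformly random constraint, together with the copies chosen for its variables,
is distributed as a test. If this test has no heavy copy and has an answer in
$\Lambda$, the constraint is satisfied with conditional probability at least
$h^{-r}$. Hence $p'h^{-r}\le2/q$, and
\[
p\le\frac{12r^2}{h}+\frac{2h^r}{q}\le14r^2q^{-1/(2r)} .
\]

Since $L=q^{o(1)}$, we have $Lp\le q^{-1/(4r)}$ for large $m$. The $dL$ tests are
independent, so $\Lambda$ contains answers to $16r^2d$ or more of them with
probability at most
\[
\binom{dL}{16r^2d}p^{16r^2d}\le(Lp)^{16r^2d}\le q^{-4rd}.
\]
There are $\binom{dq/4}{3rd}\le q^{3rd}$ choices of $\Lambda$. By a union bound,
the conclusion fails with probability at most $q^{-rd}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Condition on the tests. We first work with the exact Gaussian vectors, and
account for rounding at the end. For $1\le n\le d$, put
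\[
\delta_n=\sqrt{\frac n{ed}}\;d^{-4/n}.
\]
Let $H\subset\R^d$ be an affine subspace of codimension $n$, and let
$g\sim\mathcal N(0,I_d/d)$. The component of $g$ normal to $H$ has density at
most $(d/2\pi)^{n/2}$. The unit ball of $\R^n$ has volume at most
$(2\pi e/n)^{n/2}$. Hence, for every fixed $v\in\R^d$,
\begin{equation}\label{eq:smallball}
\Pr\big[\dist(v+g,H)<\delta_n\big]
\le\Big(\delta_n\sqrt{ed/n}\Big)^n=d^{-4}.
\end{equation}

Fix a sequence of $3d$ triples in which all terms are fresh, and examine their
vectors in order. Accept the first. After that, let $H$ be the affine hull of the
vectors accepted so far, and let $n$ be its codimension. If $n=0$, stop.
Otherwise accept the next vector if its distance from $H$ is at least
$\delta_n$, and reject it if not.

Each vector has a summand $g_\ell$ that occurs in no earlier vector of the
sequence. Conditioning on all the other Gaussian vectors determines $H$ and all
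earlier decisions. So by \eqref{eq:smallball}, each step is a rejection with
probability at most $d^{-4}$, whatever the earlier decisions were. If fewer than
$d+1$ vectors are accepted, at least $2d$ are rejected, and this has probability
at most $2^{3d}d^{-8d}$. There are at most $(d^2)^{3d}$ sequences. Therefore,
with probability at least $1-8^dd^{-2d}$, every such sequence has $d+1$ accepted
vectors $y^{(0)},\dots,y^{(d)}$.

The absolute value of $\det(\bar y^{(0)},\dots,\bar y^{(d)})$ is the product of
the distances of $y^{(1)},\dots,y^{(d)}$ from the affine hulls of their
predecessors. Using $d!\ge(d/e)^d$ and $\sum_{n\le d}1/n\le1+\log d$, we see
that it is at least
\[
\prod_{n=1}^d\delta_n\ge e^{-d}\,d^{-4(1+\log d)}\ge2e^{-2d}
\]
for large $d$.

Finally, there are at most $d^2$ labels. By Gaussian concentration, with
probability $1-o(1)$ all the vectors $g_\ell$ have norm at most $3/2$, so none is
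replaced by zero. Rounding moves each column of the determinant by at most
$r2^{-d^2}$, and all columns have norm at most $R+1$ before and after rounding.
By multilinearity and Hadamard's inequality, the determinant changes by at most
$(d+1)\,r\,2^{-d^2}(R+1)^d\le e^{-2d}$ for large $d$. Its absolute value
therefore remains at least $e^{-2d}$.
\end{proof}

\end{document}
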